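# ON ESCAPE TO INFINITY IN GENERALIZED PROXIMAL POINT ALGORITHMS FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* – Burachik and Iusem proved, under conditions on the kernel and on the operator, that the proximal point method with $\varphi$-divergences generates an unbounded sequence when a monotone complementarity problem in $\mathbf R^n$ has no solution. We ask whether this sequence can still have cluster points. We prove that it cannot, for every maximal monotone operator, every kernel with $1-1/t\le\varphi'(t)/\varphi''(1)\le\log t$, and regularization parameters bounded above. In fact, a weighted geometric mean of the coordinates increases to infinity, and eventually exceeds a fixed positive power of the largest norm attained so far. The corresponding statement for Bregman distances is false. We construct a smooth paramonotone problem in $\mathbf R^3$ without solutions, a Bregman function on the orthant, and parameters tending to zero, for which every third iterate forms a convergent sequence.

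Keywords: Nonlinear complementarity problem, proximal point methods, $\varphi$-divergences, Bregman distances, unsolvable problems.

## 1. INTRODUCTION

This paper deals with the behavior of interior proximal methods on problems which have no solution. Let $T:\mathbf R^n\to\mathcal P(\mathbf R^n)$ be maximal monotone, with domain $D(T)$. The nonlinear complementarity problem $\mathrm{NCP}(T)$ asks for $z$ and $v\in T(z)$ such that

$$z\ge0,\qquad v\ge0,\qquad\langle z,v\rangle=0.$$

We write $S^*$ for the set of such $z$, and $|x|=\sum_j|x_j|$.

The classical proximal point algorithm generates a bounded sequence exactly when the operator has a zero [14]. With a constant parameter more is known: if there is no zero, the norms of the iterates tend to infinity [2]. Thus a sequence which is leaving every bounded set will not come back indefinitely often. The proof rests on nonexpansiveness properties of the resolvent.

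The generalized proximal point algorithm (GPPA) replaces the quadratic regularization by a $\varphi$-divergence $d_\varphi$. Starting from $x^0>0$, it finds $x^k>0$ such that

$$0\in T(x^k)+\lambda_k\nabla_xd_\varphi(x^k,x^{k-1}).\tag{1}$$

It was studied for convex optimization in [8, 17], and for monotone operators and the entropy kernel in [1]. Burachik and Iusem [4, Theorem 5] treated a class of kernels and operators which are paramonotone and pseudomonotone. They showed that $\{x^k\}$ converges if $S^*\ne\emptyset$ and is unbounded otherwise. The results for Bregman distances in [3, 6, 16] have the same form, and the recent convergence theorem in [10] assumes that a solution exists.

Unboundedness leaves room for a third kind of behavior. *Can the iterates of an unsolvable problem make larger and larger excursions, and return after each one to a fixed bounded set?*

If $T=\partial f$ they cannot, because $f(x^k)$ tends to the optimal value [17], so that a cluster point would be a minimizer. In general there is no objective function, and no solution from which to measure distances. The iteration need not be nonexpansive, and near the boundary small steps do not indicate proximity to a solution (see [5]). We have found no treatment of the question for general $T$.

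The answer involves the cone

$$K=\{d\in\mathbf R^n_+:\ \langle d,v\rangle\le0\ \text{ for all } z\ge0,\ v\in T(z)\}.$$

Suppose that $S^*=\emptyset$, that $\varphi$ belongs to the class $\Phi_4$ defined below, and that $\{\lambda_k\}$ is bounded above. We will show that $K\neq\{0\}$, and that for each $\omega$ in its relative interior with $|\omega|=1$ there is $c>0$ such that

$$|x^k|\ \ge\ \prod_j(x^k_j)^{\omega_j}\ \ge\ \Big(\max_{l\le k}|x^l|\Big)^c\quad\text{for large }k,\qquad\text{and}\qquad |x^k|\to\infty .$$

Neither paramonotonicity nor pseudomonotonicity is needed. If $T$ is also stable in the sense of [4], then $\max_{l\le k}|x^l|=O(|x^k|\log|x^k|)$.

It is easy to see that the product above is nondecreasing, and that the averages of the iterates tend to infinity. The difficulty is that the second fact does not force the product to grow. For instance, points which alternate between $(R,1/R)$ and $(1/R,R)$ have a large average and a constant product. Oscillations of this kind have to be excluded.

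This cannot be done with the general properties which $\varphi$-divergences share with Bregman distances. In Section 7 we construct an example in $\mathbf R^3$, with $\lambda_k\to0$, in which the Bregman method does return forever.

## 2. $\varphi$-DIVERGENCES AND BREGMAN DISTANCES

We keep the notation of [4].

DEFINITION 1: *$\Phi_4$ is the set of strictly convex, twice continuously differentiable functions $\varphi:\mathbf R_{++}\to\mathbf R_+$ with $\varphi(1)=\varphi'(1)=0$, $\alpha:=\varphi''(1)>0$ and*

$$1-\frac1t\le\frac{\varphi'(t)}\alpha\le\log t\qquad(t>0).\tag{2}$$

*The associated $\varphi$-divergence is $d_\varphi(x,y)=\sum_jy_j\varphi(x_j/y_j)$.*

This class contains $t-\log t-1$, $(\sqrt t-1)^2$, and the whole class $\Phi_5$ used in [4]. It also contains $\psi(t)=t\log t-t+1$, which gives the Kullback–Leibler divergence. For $z\ge0$, the function $d_\psi(z,\cdot)$ is finite and nonnegative on $\mathbf R^n_{++}$, and its level sets are bounded.

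For a differentiable convex $g$, let $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. We use the following form of the usual definition (see [16]).

DEFINITION 2: *$g:\mathbf R^n_+\to\mathbf R$ is a Bregman function with zone $\mathbf R^n_{++}$ if*

- *i) $g$ is continuous and strictly convex on $\mathbf R^n_+$, and continuously differentiable on $\mathbf R^n_{++}$;*
- *ii) the level sets of $D_g(x,\cdot)$ are bounded for all $x\ge0$;*
- *iii) $D_g(y,y^k)\to0$ whenever $0<y^k\to y$.*

*It is zone coercive if $\nabla g$ is onto.*

An operator $T$ is *paramonotone* if it is monotone and $\langle u-v,x-y\rangle=0$, with $u\in T(x)$ and $v\in T(y)$, implies $u\in T(y)$ and $v\in T(x)$. A point-to-point $T$ is *cocoercive* if $\langle T(x)-T(y),x-y\rangle\ge\beta\|T(x)-T(y)\|^2$ for some $\beta>0$ and all $x,y$.

## 3. CONES AND WEIGHTED BASES

We need two facts from finite dimensional geometry. The first says that if a normalized sum of vectors in a cone approaches a face, then the summands are close to the span of that face.

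LEMMA 1: *Let $\mathcal C$ be a closed convex cone in a Euclidean space and $\{\xi^k\}\subset\mathcal C$. Suppose that $M_N>0$ and $M_N^{-1}\sum_{k\le N}\xi^k\to\Gamma^*$ as $N\to\infty$ in some set of indices. Consider the subspaces*

$$W_0=\mathcal C\cap(-\mathcal C),\qquad W=\{\xi:\ \Gamma^*\pm\varepsilon\xi\in\mathcal C\text{ for some }\varepsilon>0\}\supset W_0 .$$

*Then, along the same indices,*

$$\sum_{k\le N}\operatorname{dist}(\xi^k,W_0)=O(M_N),\qquad\sum_{k\le N}\operatorname{dist}(\xi^k,W)=o(M_N).$$

*Proof:* Let $\pi$ be the orthogonal projection onto $W_0^\perp$. The cone $\pi\mathcal C=\mathcal C\cap W_0^\perp$ is closed and pointed. Hence there is a linear functional $\ell$ with $\|\pi\xi\|\le\ell(\pi\xi)$ for all $\xi\in\mathcal C$. Summation gives the first estimate.

Let $f$ be a linear functional which vanishes on $W$. Let $\eta^N$ be $M_N^{-1}$ times the sum of the vectors $\pi\xi^k$ with $k\le N$ and $f(\xi^k)>0$. By the first estimate, $\{\eta^N\}$ is bounded. Both $\eta^N$ and $M_N^{-1}\sum_{k\le N}\xi^k-\eta^N$ belong to $\mathcal C$. So every cluster point $\eta$ of $\{\eta^N\}$ satisfies $\Gamma^*\pm\eta\in\mathcal C$, and therefore $f(\eta)=0$. Since $f\circ\pi=f$, this means that $\sum_{k\le N}\max\{f(\xi^k),0\}=o(M_N)$. Apply this to the elements of a basis of $W^\perp$ and to their negatives. □

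The second fact uses the greedy choice of a basis of maximum weight [7]. What matters is that the constant does not depend on the weights.

LEMMA 2: *Let $I$ be a finite set and $Q$ a subspace of $\mathbf R^I$, and let $y'$ denote the orthogonal projection of $y$ onto $Q$. There is a constant $C$ such that, for every $a\in\mathbf R^I_+$, some matrix $\Pi$ satisfies*

- *i) $(\Pi y)'=y'$ and $\|\Pi y\|\le C\|y'\|$ for all $y$;*
- *ii) $|\Pi_{ij}|\le C$, and $\Pi_{ij}=0$ whenever $a_j>a_i$.*

*Proof:* List $I$ in order of nonincreasing $a_i$, and let $e_i$ be the canonical vectors. Retain $i$ if $e_i'$ is not in the span of its predecessors. The retained vectors form a basis of $Q$. Let $\Pi y$ consist of the coordinates of $y'$ in this basis, with zeroes in the remaining positions. Then (i) holds. Each $e_j'$ is a combination of retained vectors which are not listed after it, and this gives (ii). Since $\Pi$ depends only on the ordering of $I$, one constant serves for all $a$. □

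## 4. STATEMENT OF THE ALGORITHM

In Sections 4–6 we make the following assumptions.

- (H1) $T$ is maximal monotone.
- (H2) $\varphi\in\Phi_4$, and $0<\lambda_k\le\tilde\lambda$ for all $k$.
- (H3) $\{x^k\}_{k\ge0}\subset\mathbf R^n_{++}$ is an infinite sequence satisfying (1).

Thus there are $u^k\in T(x^k)$ with

$$u^k_j=-\lambda_k\varphi'(x^k_j/x^{k-1}_j)\qquad(k\ge1).\tag{3}$$

The subproblems (1) have unique solutions if, for example, $D(T)$ meets $\mathbf R^n_{++}$ and $\varphi'$ is onto [4, Theorem 1].

Put $\gamma_k=1/(\alpha\lambda_k)\ge\gamma:=1/(\alpha\tilde\lambda)$, and define

$$\theta^k_j=\log\frac{x^k_j}{x^0_j},\qquad\sigma_k=\sum_{l=1}^k\gamma_l,\qquad X^k=\sum_{l=1}^k\gamma_lx^l .$$

We collect these quantities in two vectors of $\mathbf R^{n+1}$, whose coordinates are numbered from $0$ to $n$:

$$P^k=(|x^0|-|x^k|,\ \theta^k),\qquad Y^k=(\sigma_k,\ X^k).$$

Note that $P^0=Y^0=0$. Let

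$$\Gamma^k=(P^k,Y^k),\qquad\xi^k=(p^k,y^k)=\Gamma^k-\Gamma^{k-1},$$

so that $y^k=\gamma_k(1,x^k)$. Finally, consider the symmetric bilinear form

$$B\big((p,y),(\tilde p,\tilde y)\big)=\langle p,\tilde y\rangle+\langle\tilde p,y\rangle .$$

The next lemma contains all that we will use about $\varphi$. Part (i) is the usual Fejér estimate, as in [4, 8].

LEMMA 3:

- *i) If $z\ge0$ and $v\in T(z)$, then*
$$\langle v,X^k-\sigma_kz\rangle\le\sum_{l=1}^k\gamma_l\langle u^l,x^l-z\rangle\le\langle P^k,(1,z)\rangle=d_\psi(z,x^0)-d_\psi(z,x^k).$$
- *ii) $B\ge0$ on $\mathcal C\times\mathcal C$, where $\mathcal C$ is the closed convex cone generated by $\{\xi^k\}$.*
- *iii) For $d\in K$, the sequence $\{\langle d,\theta^k\rangle\}$ is nonnegative and nondecreasing.*

*Proof:* By (2) and (3),

$$\theta^k_j-\theta^{k-1}_j\ge-\gamma_ku^k_j,\qquad x_j^{k-1}-x^k_j\ge\gamma_ku^k_jx^k_j .$$

The first inequality gives (iii). Together they give

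$$\langle p^k,(1,z)\rangle\ge\gamma_k\langle u^k,x^k-z\rangle\qquad(z\ge0).\tag{4}$$

Summation and monotonicity yield the inequalities in (i), and the equality follows from the definition of $d_\psi$. Using (4) twice, we get

$$B(\xi^k,\xi^l)\ge\gamma_k\gamma_l\langle u^k-u^l,x^k-x^l\rangle\ge0 .$$

Now (ii) follows from bilinearity and continuity. □

## 5. THE AVERAGED SEQUENCE

Let

$$M_k=|X^k|,\qquad m_k=M_k/\sigma_k,\qquad\hat m_k=\max_{1\le l\le k}m_l,\qquad\mu=\min_jx^0_j .$$

Thus $m_k$ is the norm of the average $X^k/\sigma_k$. Part (i) of the following lemma is the classical ergodic argument (see [11]). Part (ii) has Euclidean analogues for the limiting directions of nonexpansive iterations [15].

LEMMA 4: *Suppose that $S^*=\emptyset$. Then*

- *i) $m_k\to\infty$;*
- *ii) $K\ne\{0\}$ and $\max_{k\le N}\operatorname{dist}(X^k,K)=o(M_N)$;*
- *iii) $|x^k|\le|x^0|+m_k\log(|x^k|/\mu)$ and $|x^k|\le2|x^0|+m_k^2/\mu$.*

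*Proof:* i) We have $\sigma_k\to\infty$. If $\bar x$ were a cluster point of $X^k/\sigma_k$, Lemma 3(i) would give $\langle v,\bar x-z\rangle\le0$ for all $z\ge0$ and $v\in T(z)$. Since $\bar x\geq 0$, the same inequality would hold for $v\in(T+N_{\mathbf R^n_+})(z)$, where $N_{\mathbf R^n_+}$ is the normality operator. This sum is maximal monotone by [13, Theorem 1], because $x^1\in D(T)\cap\mathbf R^n_{++}$. Hence $\bar x$ would be one of its zeroes, that is, $\bar x\in S^*$.

ii) Divide the inequality of Lemma 3(i) by $M_k$. By (i), every cluster point of $X^k/M_k$ belongs to $K$. So $K\neq\{0\}$ and $\operatorname{dist}(X^k,K)=o(M_k)$. It remains to note that $M_k$ increases to infinity.

iii) By Lemma 3(ii), $\langle P^k,Y^k\rangle\ge0$. That is, $\sigma_k(|x^k|-|x^0|)\le\langle\theta^k,X^k\rangle$. Since $\theta^k_j\le\log(|x^k|/\mu)$, the first inequality follows. The second follows from the first, because $\log s\le\sqrt s$. □

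## 6. DIVERGENCE RESULTS

Suppose that $S^*=\emptyset$. Fix $\omega$ in the relative interior of $K$ with $|\omega|=1$, and define

$$\rho_k=\langle\omega,\theta^k\rangle,\qquad J=\{j:\omega_j>0\},\qquad I=\{0,1,\dots,n\}\setminus J .$$

There is $\varepsilon>0$ such that $\omega-\varepsilon d\in K$ for all $d\in K$ with $\|d\|\le1$. Hence all vectors of $K$ vanish outside $J$, and Lemma 3(iii) gives

$$0\le\langle d,\theta^k\rangle\le\varepsilon^{-1}\|d\|\,\rho_k\qquad(d\in K).\tag{5}$$

The following proposition is the main step. Its proof evaluates the sum $\sum_k\sum_{j\in J}\gamma_kx^k_j\theta^k_j$ in two ways. Convexity of the entropy shows that the sum is large. If $\rho_k$ grows slowly, then monotonicity allows us to rewrite it in terms of the coordinates in $I$, and these are too small to account for it.

PROPOSITION 1: *If $S^*=\emptyset$, then $\liminf_{k\to\infty}\rho_k/\log\hat m_k>0$.*

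*Proof:* Suppose that this fails. Since $\rho_k$ is nondecreasing and $\hat m_k\to\infty$, there is an infinite set of indices $N$ for which

$$m_N=\hat m_N,\qquad\rho_N=o(L),\qquad\text{where }L:=\log m_N\to\infty .$$

Write $M=M_N$. All estimates below refer to $N\to\infty$ in this set and are uniform in $0\le k,l\le N$. The letter $C$ denotes constants independent of $N$, $k$ and $l$. Sums over $k$ run from $1$ to $N$.

*Step 1: Size of the coordinates.* By Lemma 4(iii), all coordinates of $P^k$ are at most $CL$. Together with $\rho_k\ge0$, this gives

$$P^k_i\le CL\quad(i\in I),\qquad|P^k_j|\le CL\quad(j\in J).\tag{6}$$

We have $\sigma_N=M/m_N=o(M)$, and $NL\le\sigma_NL/\gamma=o(M)$. So Lemma 4(ii) and (6) imply

$$\sum_ky^k_i=Y^N_i=o(M)\quad(i\in I),\qquad\sum_k|p^k_j|=o(M)\quad(j\in J).\tag{7}$$

By Lemma 4(ii), $X^l$ differs by $o(M)$ from a vector of $K$ of norm $O(M)$. Therefore (5) and (6) give

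$$\sum_{j\in J}P^k_jY^l_j=o(ML).$$

We insert this in the inequality $B(\Gamma^k,\Gamma^N)\ge0$ and obtain

$$\sum_{i\in I}\big(P^k_iY^N_i+P^N_iY^k_i\big)\ge-o(ML).$$

By (6) and (7), each product in this sum is bounded above by $o(ML)$. Hence each is also bounded below by $-o(ML)$. In particular,

$$Y^N_i\,\max_{k\le N}|P^k_i|=o(ML)\qquad(i\in I).\tag{8}$$

*Step 2: Linear functionals which vary little along the sequence.* We claim that $\Gamma^N=O(M)$. This is clear for $Y^N$. It holds for $P^N_0$ because $\gamma|x^N|\le M$. Lemma 3(i), with $z=x^1>0$ and $v=u^1$, gives $\langle x^1,\theta^N\rangle\ge-CM$. In view of (6) and $L=o(M)$, we get $\theta^N=O(M)$, and the claim holds.

Passing to a subsequence, we may assume that

$$\Gamma^N/M\to\Gamma^*=(P^*,(0,d))\in\mathcal C .$$

Here $P^*\le0$ by (6), and $d\in K$ by Lemma 4(ii). By Lemma 3(ii) and (5),

$$0\le B(\Gamma^*,\Gamma^k)=\langle P^*,Y^k\rangle+\langle d,\theta^k\rangle\le C\rho_N .$$

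Let $W_0$ and $W$ be as in Lemma 1. There is $\varepsilon'>0$ such that $\Gamma^*\pm\varepsilon'\zeta\in\mathcal C$ for all $\zeta\in W$ with $\|\zeta\|\le1$. For such $\zeta$, Lemma 3(ii) gives $\varepsilon'|B(\zeta,\Gamma^k)|\le B(\Gamma^*,\Gamma^k)$. It also gives $B(\zeta,\Gamma^k)=0$ for $\zeta\in W_0$. Consequently,

$$|B(\zeta,\Gamma^k)|\le C\rho_N\operatorname{dist}(\zeta,W_0)\qquad(\zeta\in W).\tag{9}$$

*Step 3: The entropy estimate.* Consider the subspace

$$V=\{(p,y):\ p_j=0\text{ for }j\in J,\quad y_i=0\text{ for }i\in I\}.$$

By (7), $\sum_k\operatorname{dist}(\xi^k,V)=o(M)$. Let $\zeta^k=(q^k,w^k)$ be the orthogonal projection of $\xi^k$ onto $V\cap W$. For subspaces we have $\operatorname{dist}(\cdot,V\cap W)\le C(\operatorname{dist}(\cdot,V)+\operatorname{dist}(\cdot,W))$. So Lemma 1 yields

$$\sum_k\|\xi^k-\zeta^k\|=o(M),\qquad\sum_k\operatorname{dist}(\zeta^k,W_0)=O(M).\tag{10}$$

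By (9) and (10),

$$\sum_k\langle q^k,Y^k\rangle+\sum_k\langle P^k,w^k\rangle=\sum_kB(\zeta^k,\Gamma^k)=o(ML).\tag{11}$$

The vectors $w^k$ vanish outside $J$. Hence (6) and (10) give

$$\sum_k\langle P^k,w^k\rangle=\sum_{j\in J}\sum_k\gamma_kx^k_j\log\frac{x^k_j}{x^0_j}+o(ML).$$

By Jensen's inequality, the inner sum is at least

$$X^N_j\log\frac{X^N_j}{\sigma_Nx^0_j}=X^N_jL+X^N_j\log\frac{X^N_j}{Mx^0_j}\ge X^N_jL-Mx^0_j .$$

Since $\sum_{j\in J}X^N_j=M-o(M)$ by (7), we conclude from (11) that

$$\sum_k\langle q^k,Y^k\rangle\le-(1-o(1))ML.\tag{12}$$

*Step 4: Summation by parts.* Let $Q$ be the set of $q$ such that $(q,w)\in V\cap W$ for some $w$. We regard $Q$ as a subspace of $\mathbf R^I$, and write $Y^k_I$ for the restriction of $Y^k$ to $I$. For $q\in Q$ we can choose such a $w$ with $\|w\|\le C\|q\|$. Then (6) and (9) give

$$|\langle q,Y^k_I\rangle|\le|B((q,w),\Gamma^k)|+|\langle P^k,w\rangle|\le CL\|q\|.$$

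So the projection of $Y^k_I$ onto $Q$ has norm at most $CL$.

Take the matrix $\Pi$ of Lemma 2 for the weights $a=Y^N_I$, and put $Z^k=\Pi Y^k_I$. Part (i) of that lemma gives

$$\langle q^k,Y^k\rangle=\langle q^k,Z^k\rangle,\qquad\|Z^k\|\le CL .$$

The coordinates of $Y^k$ increase with $k$, so part (ii) gives

$$\sum_k|Z^k_i-Z^{k-1}_i|\le CY^N_i\qquad(i\in I).\tag{13}$$

Using (10), and then $Z^0=0$, we obtain

$$\sum_k\langle q^k,Y^k\rangle=\sum_{i\in I}\sum_kp^k_iZ^k_i+o(ML)=\sum_{i\in I}\sum_k(P^N_i-P^{k-1}_i)(Z^k_i-Z^{k-1}_i)+o(ML).$$

By (13) and (8), the last expression is $o(ML)$. This contradicts (12). □

We can now answer the question of Section 1.

THEOREM 1: *Assume (H1)–(H3) and $S^*=\emptyset$. Then $K\ne\{0\}$. If $\omega$ is in the relative interior of $K$ and $|\omega|=1$, then $G_k=\prod_j(x^k_j)^{\omega_j}$ is nondecreasing and tends to infinity. Moreover, there is $c>0$ such that*

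$$|x^k|\ge G_k\ge\Big(\max_{l\le k}|x^l|\Big)^c\qquad\text{for all large }k .$$

*Proof:* We have $G_k\le|x^k|$ and $\log G_k=\rho_k+\log G_0$. This sequence is nondecreasing by Lemma 3(iii). By Proposition 1, it is eventually at least $c_1\log\hat m_k$ for some $c_1>0$, and so it tends to infinity. By Lemma 4(iii), $\log\max_{l\le k}|x^l|\le3\log\hat m_k$ for large $k$. Take $c=c_1/3$. □

The exponent $c$ depends on the problem and on the sequence, and the proof does not compute it. We obtain a sharper estimate under the stability condition introduced in [4]. Recall that $T$ is *stable* if

$$h(z):=\sup\{\langle v,z-y\rangle:\ y\ge0,\ v\in T(y)\}<\infty\qquad\text{for all }z\in D(T)\cap\mathbf R^n_+ .$$

THEOREM 2: *Assume (H1)–(H3), that $S^*=\emptyset$ and that $T$ is stable. Then*

$$\liminf_{k\to\infty}\frac{|x^k|}{\hat m_k}\ge1,\qquad\max_{l\le k}|x^l|=O\big(|x^k|\log|x^k|\big).$$

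*Proof:* Take $z\ge0$ and $v\in T(z)$. Monotonicity and the definition of $h$ give $h(z)\ge0$ and

$$\max\{\langle v,x^k-z\rangle,0\}\le\langle u^k,x^k-z\rangle+h(z).$$

Hence, by Lemmas 3(i) and 4(i),

$$\sum_{k\le N}\gamma_k\max\{\langle v,x^k\rangle,0\}=O(\sigma_N)=o(M_N).\tag{14}$$

Fix $\varepsilon\in(0,1)$. Let $\nu_N$ be the measure on the unit simplex which assigns the mass $\gamma_k|x^k|/M_N$ to the point $x^k/|x^k|$, for each $1\le k\le N$ with $|x^k|\ge(1-\varepsilon)m_N$. Its total mass lies in $[\varepsilon,1]$. So every subsequence of $\{\nu_N\}$ has a further subsequence converging weakly to a nonzero measure. By (14), the support of the limit lies in $K$.

Take $d$ in this support. Along the subsequence there are indices $l_N\le N$ with $|x^{l_N}|\ge(1-\varepsilon)m_N$ and $x^{l_N}/|x^{l_N}|\to d$. For all $k\ge N$, the arithmetic-geometric mean inequality and Lemma 3(iii) give

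$$|x^k|\ge\prod_{d_j>0}\Big(\frac{x^k_j}{d_j}\Big)^{d_j}\ge\prod_{d_j>0}\Big(\frac{x^{l_N}_j}{d_j}\Big)^{d_j}=(1+o(1))|x^{l_N}| .$$

Since $\varepsilon$ and the first subsequence were arbitrary, $\liminf_N\inf_{k\ge N}|x^k|/m_N\ge1$. For each $k$ choose $N\le k$ with $m_N=\hat m_k$; these indices tend to infinity, and the first assertion follows. The two inequalities of Lemma 4(iii) give $\max_{l\le k}|x^l|=O(\hat m_k\log\hat m_k)$, which yields the second. □

The qualitative content of this section is the following alternative.

THEOREM 3: *Under (H1)–(H3), the following statements are equivalent:*

- *i) $S^*\neq\emptyset$;*
- *ii) $\{x^k\}$ is bounded;*
- *iii) $\{x^k\}$ has a cluster point.*

*Proof:* Let $z\in S^*$, and take $v\in T(z)$ with $v\ge0$ and $\langle v,z\rangle=0$. Lemma 3(i) gives $d_\psi(z,x^k)\le d_\psi(z,x^0)$, so (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 1. □

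*Remark 1:* In particular, under the hypotheses of [4, Theorem 5], an infinite GPPA sequence either converges to a solution or tends to infinity in norm.

## 7. A COUNTEREXAMPLE FOR BREGMAN DISTANCES

For a Bregman function $g$ and a point-to-point operator $T$, the counterpart of (1) is

$$T(x^k)+\lambda_k\big(\nabla g(x^k)-\nabla g(x^{k-1})\big)=0 .\tag{15}$$

For monotone $T$ this equation has at most one solution $x^k$, because $\nabla g$ is strictly monotone. We show that Theorem 3 does not extend to (15). The operator below is continuous, and hence also pseudomonotone in the sense of [3, 4]. We write $\mathbf 1=(1,1,1)$.

THEOREM 4: *There exist a $C^\infty$ paramonotone operator $T:\mathbf R^3\to\mathbf R^3$, a zone coercive Bregman function $g$ with zone $\mathbf R^3_{++}$, and parameters $\lambda_k\in(0,1]$ tending to zero, such that $\mathrm{NCP}(T)$ has no solution and the sequence defined by (15) and $x^0=\mathbf 1$ satisfies*

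$$x^{3r}\to e^2\mathbf 1,\qquad|x^{3r+1}|\to\infty\qquad(r\to\infty).$$

*Proof:* The points $\nabla g(x^k)$ will run along larger and larger triangles which almost close up. Let

$$a^1=(1,-1,0),\qquad a^2=(0,1,-1),\qquad a^3=(-1,0,1),\qquad\tau_r=2-2^{1-r},$$

and let $f_0(\eta)=\sum_je^{\eta_j}$. Consider the closed convex cone

$$D_0=\{x:\ x_j\ge\langle x,\mathbf 1\rangle/4\text{ for all }j\}.$$

It has $\mathbf 1$ in its interior, and its nonzero elements are strictly positive.

At stage $r\ge1$ we construct a convex function $f_r$, an operator $T_r$, and a closed convex cone $D_r\subset D_{r-1}$ with $\mathbf 1$ in its interior. The other symbols introduced in Steps 1–3 depend on $r$ as well.

*Step 1: The triangle.* For a small $\delta>0$, put

$$q^1=a^1+\delta^3\mathbf 1,\qquad q^2=a^2+\delta^3\mathbf 1,\qquad q^3=a^3,\qquad R=2^{-r}\delta^{-3}.$$

The $q^i$ form a basis, and their sum is $2\delta^3\mathbf 1$. Let $\eta^0=\tau_{r-1}\mathbf 1$ and $\eta^i=\eta^{i-1}+Rq^i$ for $i=1,2,3$. Then $\eta^3=\tau_r\mathbf 1$. Define $b^1$ and $b^2$ by the following table of inner products:

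$$\begin{array}{c|ccc}&q^1&q^2&q^3\\\hline b^1&1&-2-\delta+\delta^2&1+\delta\\ b^2&2+5\delta&-1+3\delta&-1+4\delta\end{array}$$

Adding along the rows, we find $\langle b^1,\mathbf 1\rangle=1/(2\delta)$ and $\langle b^2,\mathbf 1\rangle=6/\delta^2$. It follows that the products $\langle b^i,a^j\rangle$ remain bounded as $\delta\to0$. Hence

$$\|b^1\|=O(\delta^{-1}),\qquad\|b^2\|=O(\delta^{-2}),\qquad b^i/\langle b^i,\mathbf 1\rangle\to\mathbf 1/3 .\tag{16}$$

The vectors $v^i=q^3-q^i$, $i=1,2$, satisfy

$$\langle v^i,b^i\rangle=\delta,\qquad\langle v^1-v^2,b^1-b^2\rangle=\delta+\delta^2,\qquad\langle v^i,\mathbf 1\rangle<0 .\tag{17}$$

*Step 2: The function.* Let

$$\ell_1(\eta)=\langle b^1,\eta-\eta^0\rangle-\delta R,\qquad\ell_2(\eta)=\langle b^2,\eta-\eta^2\rangle+\delta R .$$

From the table we get, for small $\delta$,

$$\ell_1(\eta^0)=-\delta R,\qquad\ell_2(\eta^0)=-(1+7\delta)R,$$

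$$\ell_1(\eta^1)=(1-\delta)R>(1-2\delta)R=\ell_2(\eta^1)>0,\qquad\ell_2(\eta^2)=\delta R>0>\ell_1(\eta^2).$$

Choose a closed ball $U$, centered at the origin and of radius at least $r$. We require its interior to contain the segment $[0,2]\mathbf 1$ and the points $\eta^i$ of all earlier stages. Note that $\delta R$ has order $\delta^{-2}$ and $R$ has order $\delta^{-3}$. So by (16) we can fix $\delta$ so small that

$$R\ge r,\qquad b^1,b^2\in\operatorname{int}D_{r-1},\qquad\ell_1,\ell_2<0\ \text{ on }U .$$

Convolve $\max\{0,\ell_1,\ell_2\}$ with a smooth probability density supported in a small ball around the origin. This gives a nonnegative convex $C^\infty$ function $F_r$ such that

$$F_r=0\ \text{ on }U,\qquad\nabla F_r(\eta^i)=b^i\ \ (i=1,2),\qquad\nabla F_r(\mathbf R^3)\subset D_0 .$$

For a number $\kappa>0$ to be chosen next, put

$$f_r=f_{r-1}+\kappa F_r,\qquad z^i=\nabla f_r(\eta^i)=\nabla f_{r-1}(\eta^i)+\kappa b^i\quad(i=1,2).$$

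*Step 3: The operator.* Let

$$D_r=\{x\in D_{r-1}:\ \langle v^1,x\rangle\le0,\ \langle v^2,x\rangle\le0\}.$$

By (17), $\mathbf 1\in\operatorname{int}D_r$. Choose a ball $U'$, centered at the origin and of radius at least $r$, which contains the segment $[1,e^2]\mathbf 1$ and the points $z^i$ of all earlier stages. Let $A_0$, $A_1$ and $A_2$ be the closed neighborhoods of radius one of $U'+D_r$, $z^1$ and $z^2$, respectively. Put $v^0=0$.

The functionals $\langle v^1,\cdot\rangle$ and $\langle v^2,\cdot\rangle$ are bounded above on $A_0$, which does not depend on $\kappa$. So by (17) we can fix $\kappa$ so large that $z^1,z^2\in D_{r-1}$, $|z^1|\ge r$, and

$$\langle v^i-v^j,x-y\rangle\ge1\qquad(x\in A_i,\ y\in A_j,\ i\ne j).$$

Then the sets $A_i$ are disjoint, and the map equal to $v^i$ on $A_i$ is cocoercive with some constant $\beta>0$.

A map $S$ is cocoercive with constant $\beta$ exactly when $\mathrm{Id}-2\beta S$ is nonexpansive. By Kirszbraun's theorem [9], a nonexpansive map on a subset of $\mathbf R^3$ has a nonexpansive extension to $\mathbf R^3$. Hence our map has a cocoercive extension. Convolution with a smooth probability density supported in the unit ball preserves cocoercivity. We thus obtain a cocoercive $C^\infty$ operator $T_r$ with

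$$T_r=0\ \text{ on }U'+D_r,\qquad T_r(z^i)=v^i\quad(i=1,2).$$

This completes stage $r$.

*Step 4: The Bregman function.* Define

$$f=\lim_{r\to\infty}f_r,\qquad T=-a^3+\sum_{r\ge1}T_r .$$

On each bounded set only finitely many $F_r$ and $T_r$ are nonzero. Hence $f$ and $T$ are $C^\infty$, and $T$ is monotone. If $\langle T(x)-T(y),x-y\rangle=0$, cocoercivity gives $T_r(x)=T_r(y)$ for all $r$. So $T$ is paramonotone.

Let $g=f^*$ be the convex conjugate of $f$. The function $F=f-f_0$ is convex, has minimum value $0$, and has all its gradients in $D_0$. Therefore $F^*(0)=0$ and $\operatorname{dom}F^*\subset D_0$. By [12, Theorem 16.4], $g$ is the infimal convolution of $F^*$ and $f_0^*(x)=\sum_j(x_j\log x_j-x_j)$. It follows that $\operatorname{dom}g=\mathbf R^3_+$, and that $g=f_0^*$ on the boundary of the orthant.

The Hessian of $f$ is positive definite. So, by [12, Theorem 26.5], $g$ is smooth and strictly convex on $\mathbf R^3_{++}$, and $\nabla g$ is the inverse of $\nabla f$. In particular, $\nabla g$ is onto. Since $g$ is also strictly convex on each facet, it is strictly convex on $\mathbf R^3_+$. It is continuous there by [12, Theorem 10.2]. This proves condition (i) of Definition 2.

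For (ii), let $\eta=\nabla g(y)$. Then

$$D_g(x,y)=g(x)+f(\eta)-\langle x,\eta\rangle\ge g(x)+\sum_j(e^{\eta_j}-x_j\eta_j).$$

Hence $\eta\le s\mathbf 1$ on a level set of $D_g(x,\cdot)$, for some $s$. Since $f$ is convex, nonnegative and increasing in each variable, we get $|y|\le f(\eta+\mathbf 1)-f(\eta)\le f((s+1)\mathbf 1)$.

For (iii), note that $2y^k-y\ge0$ for large $k$. Then convexity and continuity give

$$0\le D_g(y,y^k)\le g(y)-2g(y^k)+g(2y^k-y)\to0 .$$

*Step 5: The sequence.* Using the data of stage $r$, define

$$x^{3r-2}=z^1,\qquad x^{3r-1}=z^2,\qquad x^{3r}=e^{\tau_r}\mathbf 1,\qquad\lambda_{3r-2}=\lambda_{3r-1}=\lambda_{3r}=1/R .$$

The functions $F_s$ with $s>r$ vanish near $\eta^1$ and $\eta^2$, and all $F_s$ vanish near $[0,2]\mathbf 1$. Hence $\nabla g(x^{3r-3+i})=\eta^i$ for $i=0,1,2,3$.

Every $T_s$ vanishes at $x^{3r}$. For $s>r$, the operator $T_s$ vanishes at $z^1$ and $z^2$ by the choice of the ball $U'$ of stage $s$. For $s<r$, it vanishes there because $z^1,z^2\in D_{r-1}\subset D_s$. Thus

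$$T(x^{3r-3+i})=-q^i=-(\eta^i-\eta^{i-1})/R\qquad(i=1,2,3),$$

which is (15). The two limits in the statement follow from $\tau_r\to2$ and $|z^1|\ge r$. Also, $0<1/R\le1/r$.

Finally, if $z$ solved $\mathrm{NCP}(T)$, then (15) and monotonicity would give

$$D_g(z,x^{k-1})-D_g(z,x^k)=D_g(x^k,x^{k-1})+\lambda_k^{-1}\langle T(x^k),x^k-z\rangle\ge0 .$$

By Definition 2(ii), $\{x^k\}$ would be bounded, which it is not. Hence $S^*=\emptyset$. □

*Remark 2:* Two cases are not settled here. The proof of Proposition 1 uses the upper bound on $\lambda_k$, notably in (7), and we do not know whether $\sum_k1/\lambda_k=\infty$ suffices in Theorem 1. We also do not know whether the behavior in Theorem 4 can occur with a constant parameter.
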